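\documentclass[final,leqno]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\def \xc {\operatorname{xc}}
\def \BIC {\operatorname{BIC}}
\def \one {\mathbf{1}}
\def \Ent {\mathrm{H}}

\title{The complexity of learning Bayesian networks with partially ordered nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
In 2012, J. Xi and R. Yoshida showed that the characteristic imset polytope (cim-polytope) of the Bayesian networks respecting a fixed total order is a product of simplices, and they raised the case in which only part of the order is known. Given a partial order with $\iota$ order ideals, dynamic programming finds an optimal network with at most $k$ parents per node in time $\iota$ times a polynomial. In this paper we show that no partial order admits a substantially better method. Assuming nonuniform forms of the exponential time hypotheses, we prove two results for an arbitrary class of partial orders. First, for every $k\ge 2$, the Bayesian information criterion can be maximized in polynomial time if and only if $\iota$ is polynomially bounded on the class. Second, if it is not, then for every $\varepsilon>0$ and every sufficiently large constant $k$ there is no algorithm running in time $\iota^{1-\varepsilon}$ times a polynomial. Two parents suffice for this when the width is $o(\log\iota)$. Both results hold for binary data. Finally, we prove without any hypothesis that for $k\ge2$, every linear programming formulation of the cim-polytope of a partial order of width $w$ on $n$ nodes has at least $\iota/((n+1)(120\log_2\iota)^w)$ inequalities, while $n^{k+1}\iota$ inequalities suffice.
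\end{abstract}

\begin{keywords}
Bayesian network, characteristic imset polytope, partial order, order ideal, exponential time hypothesis, extension complexity.
\end{keywords}

\begin{AMS}
62H22, 68Q17, 52B12, 06A07.
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{PARTIALLY ORDERED NODES}{PARTIALLY ORDERED NODES}

\section{Introduction}

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph (DAG) whose nodes are the random variables. A standard way to select the DAG from data is to maximize a quality criterion, such as the Bayesian information criterion (BIC) \cite{Schwarz}, over all DAGs in which each node has at most $k$ parents. For $k=1$ this is a spanning forest problem \cite{ChowLiu}, while score maximization is NP-hard for $k\ge2$ \cite{Chickering}. Studen\'y, Hemmecke, and Lindner \cite{SHL} wrote the problem as a linear program (LP) over the convex hull of certain $0$-$1$ vectors, the {\em characteristic imset polytope} (cim-polytope). Its facets under a bound on the number of parents were recently studied by Coons, Hollering, and Chakrabarty Paul \cite{Coons}.

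The problem becomes easy when an ordering of the nodes is known, as the K2 algorithm assumes \cite{K2}. Xi and Yoshida \cite{XY} gave the geometric reason: the cim-polytope of a total order is a direct product of simplices, one for each node. They also pointed out that a total order is seldom available, and suggested fixing the order of only some of the nodes. Knowledge of this kind is a partial order. It arises from time stamps, from tiers such as genotypes and phenotypes, or from several pathways that are each ordered internally. This leads to the question studied here: {\em how much does a given partial order reduce the cost of model selection?}

An upper bound is known. Dynamic programming over subsets \cite{KS,SM} can be restricted to the order ideals, as shown by Parviainen and Koivisto \cite{PK}. Its running time is then the number $\iota$ of ideals times a polynomial. This number ranges from $n+1$ for a total order on $n$ nodes to $2^n$ for the empty order. For the empty order and arbitrary local scores, Harviainen, Rychkova, and Koivisto \cite{HRK} showed that the base $2$ is optimal under the strong exponential time hypothesis. Other work treats restrictions on the possible edges \cite{OS,GK} and local search around a total order \cite{GKM}. We know of no matching lower bound for general partial orders.

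In this paper we show that the number of ideals is the answer for {\em every} partial order. We allow an arbitrary class of partial orders, with no closure property, and only the data are chosen in the worst case.
\begin{itemize}
\item For each $k\ge2$, BIC can be maximized in polynomial time on the class if and only if $\iota$ is polynomially bounded on it (Corollary \ref{cor:dich}).
\item On every other class, the factor $\iota$ cannot be replaced by $\iota^{1-\varepsilon}$ once $k$ exceeds a constant depending only on $\varepsilon$. If the width is $o(\log\iota)$, this holds already for $k=2$ (Theorem \ref{thm:main}).
\item The smallest LP for the cim-polytope has size at least $\exp((\log\iota)^{1-o(1)})$. For superpolynomial $\iota$ and width $o(\log\iota/\log\log\iota)$, its size is $\iota^{1+o(1)}$ (Theorem \ref{thm:lp}).
\end{itemize}
The first two statements rely on the forms of the exponential time hypotheses \cite{IP,IPZ} stated in Section \ref{sec:mainthm}. The third is unconditional.

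Results of this type, which hold for every class of underlying structures, go back to work on constraint satisfaction. There, Marx \cite{Marx} showed that treewidth determines the exponent up to a logarithmic factor. In our setting the exponent is determined exactly. The difficulty is that a reduction may neither choose the partial order nor add nodes to it. It is also not enough to find a large antichain, or many parallel chains, inside the given order (Example \ref{ex:sp}). We show that every partial order contains a set of nodes that is incomparable to a suborder carrying nearly all of $\log \iota$. We then give these nodes scores that make them hold an ideal of the suborder fixed and test it. Hashing turns the ideals, whatever their structure, into truth assignments.

The paper is organized as follows. Section \ref{sec:def} contains notation and the known upper bounds. Section \ref{sec:poly} describes faces of the cim-polytope and the size of its LP formulations. Section \ref{sec:learn} gives the lower bounds for learning. The longer proofs are in Sections \ref{proof:poly} and \ref{proof:learn}, and Section \ref{sec:dis} discusses what remains open.

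\section{Definitions and propositions for partially ordered nodes}\label{sec:def}

Throughout, $N$ is a set of $n\ge2$ nodes with a strict partial order $\prec$, and $\log$ is to base $2$. Subsets of $N$ carry the induced order.

\begin{defn}
An {\em ideal} of $U\subseteq N$ is a set $I\subseteq U$ such that $u\in U$ and $u\prec v\in I$ imply $u\in I$. We write $\iota(U)$ for the number of ideals of $U$, and put
\[
\iota=\iota(N),\qquad h=\log\iota .
\]
The {\em width} is the largest size of an antichain. Two disjoint sets are {\em parallel} if no node of one is comparable to a node of the other.
\end{defn}

Different subsets of an antichain generate different ideals, so the width is at most $h$. By Dilworth's theorem \cite{Dilworth}, an order of width $w$ can be partitioned into $w$ chains. Such a partition and a largest antichain can be found in polynomial time by bipartite matching.

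\begin{defn}
A DAG over $N$ is {\em compatible} with $\prec$ if one of its topological orders extends $\prec$. Let $\mathcal G_{\prec,k}$ be the set of compatible DAGs $G$ with $|pa_G(v)|\le k$ for all $v$. The {\em characteristic imset} of $G$ is the $0$-$1$ vector
\begin{equation}\label{eq:imset}
c_G(T)=\sum_{v\in T}\one\big[T\setminus\{v\}\subseteq pa_G(v)\big],\qquad T\subseteq N,\ |T|\ge2 .
\end{equation}
The {\em cim-polytope} is $\mathbf P_{\prec,k}=conv\{c_G:G\in\mathcal G_{\prec,k}\}$.
\end{defn}

Only coordinates with $|T|\le k+1$ can be non-zero. Suppose that $\varphi$ is a function on the sets of size at most $k+1$ which vanishes on sets of size at most $1$. Define $r$ by M\"obius inversion from $\varphi(S)=\sum_{T\subseteq S}r(T)$. Then \eqref{eq:imset} gives
\begin{equation}\label{eq:phi}
\langle r,c_G\rangle=\sum_{v\in N}\big(\varphi(pa_G(v)\cup\{v\})-\varphi(pa_G(v))\big).
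\end{equation}
This is the description of score equivalent objectives in \cite{CHS}.

\begin{defn}
A {\em binary data set} $D$ is a list of $M$ vectors in $\{-1,1\}^N$. With $\widehat \Ent$ denoting empirical entropy in nats,
\[
\BIC(G,D)=-M\sum_{v\in N}\widehat \Ent\big(v\mid pa_G(v)\big)-\frac{\ln M}{2}\sum_{v\in N}2^{|pa_G(v)|}.
\]
For a class $\mathcal C$ of finite partial orders, $\mathrm{Learn}_k(\mathcal C)$ is the following problem: given an order $\prec$ in $\mathcal C$ and a binary data set $D$, find $G\in\mathcal G_{\prec,k}$ maximizing $\BIC(G,D)$.
\end{defn}

The {\em extension complexity} $\xc(\mathbf P)$ of a polytope is the least number of inequalities in a linear system, with equations and extra variables allowed, whose solution set maps affinely onto $\mathbf P$. It does not increase on passing to a face or an affine image.

The next proposition is known. The algorithm is that of \cite{PK}, and the passage from dynamic programs to LPs is standard \cite{MRC}.

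\begin{prop}\label{prop:upper}
For fixed $k$, $\mathrm{Learn}_k(\mathcal C)$ can be solved in time $\iota\cdot(nM)^{O(1)}$ on every class $\mathcal C$. Moreover, $\xc(\mathbf P_{\prec,k})\le n^{k+1}\iota$.
\end{prop}

\begin{proof}
Form a network on the ideals. Whenever $I$ and $I\cup\{v\}$ are distinct ideals, draw one arc from the first to the second for each $P\subseteq I$ with $|P|\le k$. There are at most $n^{k+1}\iota$ arcs. Reading $P$ as the parent set of $v$ maps the paths from $\emptyset$ to $N$ onto $\mathcal G_{\prec,k}$. Both BIC and $c_G$ are sums over the arcs of a path. So a longest path solves the learning problem, and the polytope of unit flows maps onto $\mathbf P_{\prec,k}$. Lengths $\lambda$ can be compared exactly, since $e^{2\lambda}$ is rational with polynomially many digits.
\end{proof}

\begin{ex}
If $t$ nodes are unconstrained and the others are totally ordered, then $\iota=2^t(n-t+1)$. Consecutive tiers of sizes $n_j$ give $\iota=1+\sum_j(2^{n_j}-1)$. Parallel chains of lengths $\ell_j$ give $\iota=\prod_j(\ell_j+1)$.
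\end{ex}

\begin{ex}[Many ideals without many parallel chains]\label{ex:sp}
Let $\prec_0$ have one node. Obtain $\prec_t$ by placing $2^{t2^t}$ layers one above another, each consisting of two parallel copies of $\prec_{t-1}$. For $t\ge1$ the width is $2^t$ and $t2^t\le\log n\le3t2^t$. The recursion $\iota_t-1=2^{t2^t}(\iota_{t-1}^2-1)$ gives $h\ge t^22^{t-1}$, so $\iota$ is superpolynomial in $n$.

Two or more pairwise parallel chains must lie in one layer, each within one copy of $\prec_{t-1}$. By induction, every family of parallel chains satisfies $\sum_j\log(\ell_j+1)\le4t2^t$. Hence every suborder made of parallel chains, and in particular every antichain, has at most $n^4$ ideals.
\end{ex}

We will often use the estimate
\begin{equation}\label{eq:binom}
\log\binom{a+b}{b}\le b\log\big(e(1+a/b)\big),
\end{equation}
whose right side is increasing in both $a$ and $b$.

\section{The cim-polytopes for partially ordered nodes}\label{sec:poly}

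\subsection{Splitting a partial order}

We first set aside $s$ nodes at a small cost in the number of ideals.

\begin{lem}\label{lem:split}
Let $V\subseteq N$ be partitioned into $w$ chains, some possibly empty. Let $s\ge1$ and
\[
\Lambda=(n+1)\binom{w+s}{s}.
\]
If $\iota(V)\ge\Lambda$, then there are parallel sets $R,U\subseteq V$ with $|R|=s$ and $\iota(U)\ge\iota(V)/\Lambda$. A randomized polynomial-time algorithm finds such a pair with probability at least $1/\Lambda$. Whenever it returns a pair, the sets are parallel and $|R|=s$.
\end{lem}

\begin{proof}
Fix a linear extension of $V$ and let $V_t$ be its first $t$ nodes. An {\em index} consists of $1\le t\le|V|$ and nonnegative integers $s_1,\ldots,s_w$ with sum $s$. Given an index, let $R$ consist of the last $s_j$ nodes of chain $j$ within $V_t$, for each $j$, provided these nodes exist. Let $U$ consist of the nodes outside $V_t$ that are above no node of $R$. No node of $U$ is below a node of $R\subseteq V_t$, so the two sets are parallel. The algorithm chooses a random index.

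Put $A=\binom{w+s}{s}$, so there are at most $nA$ indices. An ideal is determined by how many nodes it omits from each chain. Hence at most $A$ ideals omit fewer than $s$ nodes. For any other ideal $I$, let $t$ be the position of the $s$-th omitted node. Then $V_t\setminus I$ is the set $R$ of an index, and
\[
I=(V_t\setminus R)\cup(I\cap U).
\]
So $I$ is determined by this index and the ideal $I\cap U$ of $U$. Some index therefore has $\iota(U)\ge(\iota(V)-A)/(nA)\ge\iota(V)/\Lambda$.
\end{proof}

\begin{rem}
Take $V=N$, so that we may assume $w\le h$. By \eqref{eq:binom}, setting aside $s=\gamma h$ nodes lowers $h$ by only $O(\gamma\log(1/\gamma))h+\log(n+1)$ for small $\gamma$. If $w=o(h)$, we can set aside any constant multiple of $h$ nodes at cost $o(h)+\log(n+1)$.
\end{rem}

\subsection{Faces described by constraints on ideals}

\begin{defn}
Let $U\subseteq N$ be partitioned into chains $u_{j,1}\prec\cdots\prec u_{j,\ell_j}$, $j=1,\ldots,w$. The {\em coordinates} of an ideal of $U$ are the numbers $x_j$ of its nodes in each chain. Let $\mathcal X(U)$ be the set of these vectors $x$, so $|\mathcal X(U)|=\iota(U)$.

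For fixed $k$ and $\Delta$, a {\em relation} is a condition on $x_J=(x_j)_{j\in J}$ with $|J|\le k$, given by the list of tuples it allows. A {\em clause} is a disjunction of $\Delta$ {\em tests}, each of which is an arbitrary condition on one coordinate.
\end{defn}

\begin{thm}\label{thm:face}
Fix $k\ge2$ and $\Delta\ge0$. Let $U,R_0,\ldots,R_{\Delta+1}$ be pairwise parallel subsets of $N$. Consider a nonempty system of $m_1$ relations and $m_2$ clauses on $\mathcal X(U)$, where
\[
|R_0|\ge4k+2m_1+\Delta m_2,\qquad |R_t|\ge m_2\quad(t\ge1).
\]
In polynomial time one can compute an integer $\theta$ and an integer vector $r$, with entries polynomially bounded in $n$, with the following properties.
\begin{itemize}
\item[(a)] The inequality $\langle r,c\rangle\le\theta$ is valid for $\mathbf P_{\prec,k}$. Equality is attained if and only if the system has a solution in $\mathcal X(U)$.
\item[(b)] A coordinate projection of the face $\langle r,c\rangle=\theta$ is the convex hull of the vectors $(\one[x_J=p])_{J,p}$ of the solutions $x$. Here $(J,p)$ ranges over the relations and their allowed tuples.
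\end{itemize}
\end{thm}

\begin{proof}
See Section \ref{proof:poly}.
\end{proof}

\subsection{The size of linear programs for $\mathbf P_{\prec,k}$}

For finite alphabets $\Sigma_j$ and $\mathcal X\subseteq\Sigma_1\times\cdots\times\Sigma_w$, define the polytope of pairwise marginals
\[
\mathbf M(\mathcal X)=conv\big\{(\one[x_i=p,\ x_j=q])_{i\le j,\,p,\,q}:x\in\mathcal X\big\}.
\]
The next lemma needs no structure on $\mathcal X$.

\begin{lem}\label{lem:marg}
If $|\mathcal X|\ge2$, then
\[
\xc(\mathbf M(\mathcal X))\ge|\mathcal X|\,\Big(2+\frac{2\log|\mathcal X|}{w}\Big)^{-w}.
\]
\end{lem}

\begin{proof}
See Section \ref{proof:poly}.
\end{proof}

\begin{thm}\label{thm:lp}
For every partial order of width $w$ and every $k\ge2$,
\begin{equation}\label{eq:lp}
\frac{\iota}{(n+1)(120h)^w}\ \le\ \xc(\mathbf P_{\prec,k})\ \le\ n^{k+1}\iota .
\end{equation}
Moreover, there is an absolute constant $c>0$ such that, whatever the width, $\log\xc(\mathbf P_{\prec,k})\ge c\,h/\log^2h$ whenever $h$ is sufficiently large.
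\end{thm}

\begin{proof}
See Section \ref{proof:poly}.
\end{proof}

\begin{rem}
For fixed $k\ge2$, Theorem \ref{thm:lp} has two immediate consequences.
\begin{itemize}
\item A class of partial orders has LPs of quasi-polynomial size if and only if it has quasi-polynomially many ideals.
\item If $\log n=o(h)$ and $w\log h=o(h)$, then $\xc(\mathbf P_{\prec,k})=\iota^{1+o(1)}$. This includes the orders of Example \ref{ex:sp}.
\end{itemize}
\end{rem}

\section{Learning Bayesian networks with partially ordered nodes}\label{sec:learn}

\subsection{Linear objectives come from binary data}

\begin{lem}\label{lem:bic}
Fix $k$. Let $r(T)$, for $2\le|T|\le k+1$, be integers of absolute value at most $\rho\in\{1,2,\ldots\}$. In time polynomial in $n$ and $\rho$ one can construct a binary data set $D$ such that, for some number $\kappa$,
\[
\Big|\BIC(G,D)-\kappa-\frac{\langle r,c_G\rangle}{2\rho}\Big|<\frac1{4\rho}
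\]
for every DAG $G$ with at most $k$ parents per node. In particular, every maximizer of BIC over $\mathcal G_{\prec,k}$ maximizes $\langle r,c_G\rangle$.
\end{lem}

\begin{proof}
See Section \ref{proof:learn}.
\end{proof}

\subsection{Ideals as truth assignments}

The set $\mathcal X(U)$ need not resemble a product. Nevertheless, hashing its coordinates separately reaches a large part of a Boolean cube.

\begin{lem}\label{lem:hash}
Let $\mathcal X\subseteq\Sigma_1\times\cdots\times\Sigma_g$ satisfy $|\mathcal X|\ge2^B\binom{B+g}{g}$. There are nonnegative integers $\beta_1,\ldots,\beta_g$ with sum $B$ and the following property. If $f_j:\Sigma_j\to\{0,1\}^{\beta_j}$ are independent uniformly random functions, then for each $y\in\{0,1\}^B$,
\[
\Pr\big[\exists\,x\in\mathcal X:\ (f_1(x_1),\ldots,f_g(x_g))=y\big]\ge2^{-g}.
\]
\end{lem}

\begin{proof}
See Section \ref{proof:learn}.
\end{proof}

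We can now reduce satisfiability to learning under any one given partial order.

\begin{prop}\label{prop:red}
Fix $k\ge2$, $b\ge1$, and $\Delta\ge0$. Let $V\subseteq N$ be partitioned into $w$ chains. Let $F$ be a conjunction of $m\ge1$ constraints on $B$ Boolean variables, such that either
\begin{itemize}
\item[(i)] $b=1$ and each constraint is a disjunction of $\Delta$ literals, or
\item[(ii)] $\Delta=0$ and each constraint involves at most $k/b$ variables.
\end{itemize}
Put $g=\lceil w/b\rceil$, $s=(\Delta+2)m+4k$, and
\[
L=\Big((n+1)\binom{w+s}{s}\Big)^{\Delta+2}\binom{B+g}{g}2^g .
\]
If $\iota(V)\ge2^BL$, then satisfiability of $F$ can be decided, with one-sided error, by $O(L)$ maximizations of BIC over $\mathcal G_{\prec,k}$ on binary data sets of size $n^{O(1)}$, and $L\,n^{O(1)}$ further steps.
\end{prop}

\begin{proof}
One trial proceeds as follows. Run the algorithm of Lemma \ref{lem:split} $\Delta+2$ times, first on $V$ and then each time on the latest set $U$. If a run returns nothing, the trial fails. Otherwise we have pairwise parallel sets $R_0,\ldots,R_{\Delta+1},U$ with $|R_t|=s$.

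Group the $w$ coordinates of $\mathcal X(U)$ into $g$ blocks of at most $b$. Each block takes values in an alphabet of size at most $(n+1)^b$. Choose $\beta$ at random among the nonnegative integer vectors with sum $B$, and choose functions $f_j$ as in Lemma \ref{lem:hash}. Substitute their $B$ output bits for the variables of $F$. This gives $m$ clauses on $\mathcal X(U)$ in case (i), and $m$ relations in case (ii). Apply Theorem \ref{thm:face} and Lemma \ref{lem:bic}, find a maximizer $G$ of BIC, and accept if $\langle r,c_G\rangle=\theta$.

If the trial accepts, the hash of some ideal satisfies $F$. Conversely, suppose $y$ satisfies $F$. With probability at least $\Lambda^{-(\Delta+2)}$ all splittings succeed, and then $\iota(U)\ge2^B\binom{B+g}{g}$. Given this, $\beta$ is as in Lemma \ref{lem:hash} with probability at least $\binom{B+g}{g}^{-1}$. Given both events, $y$ is the hash of an ideal with probability at least $2^{-g}$. So a trial accepts with probability at least $1/L$, and $O(L)$ trials suffice.
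\end{proof}

\subsection{The number of ideals determines the running time}\label{sec:mainthm}

An arbitrary class of partial orders may be undecidable, and may have members of only a sparse set of sizes. We therefore use the hypotheses of \cite{IP,IPZ} in their nonuniform, almost-everywhere form. Say that $\Delta$-SAT {\em has exponent $\alpha$} if, for infinitely many $B$, a randomized algorithm decides all $\Delta$-CNF formulas on $B$ variables in time $2^{\alpha B}$, given $2^{o(B)}$ bits of advice that depend only on $B$.
\begin{itemize}
\item {\em ETH:} there is $\delta>0$ such that $3$-SAT does not have exponent $\delta$.
\item {\em SETH:} for every $\varepsilon>0$ there is $\Delta$ such that $\Delta$-SAT does not have exponent $1-\varepsilon$.
\end{itemize}

Call a sequence of partial orders {\em rich} if $\log n=o(h)$ along it. A class contains a rich sequence exactly when $\iota$ is not bounded on it by a polynomial in $n$.

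\begin{thm}\label{thm:main}
\begin{itemize}
\item[(1)] Assume ETH. There is $c>0$ such that, for every $k\ge2$ and every class $\mathcal C$ containing a rich sequence, $\mathrm{Learn}_k(\mathcal C)$ cannot be solved in time $\iota^{c}(nM)^{O(1)}$.
\item[(2)] Assume SETH. For every $\varepsilon>0$ there is $k_0$ such that, for every $k\ge k_0$ and every class $\mathcal C$ containing a rich sequence, $\mathrm{Learn}_k(\mathcal C)$ cannot be solved in time $\iota^{1-\varepsilon}(nM)^{O(1)}$.
\item[(3)] If the width is $o(h)$ along the rich sequence, then (2) holds with $k_0=2$ for every $\varepsilon>0$.
\end{itemize}
\end{thm}

\begin{proof}
See Section \ref{proof:learn}.
\end{proof}

Part (1) and Proposition \ref{prop:upper} give the following dichotomy.

\begin{cor}\label{cor:dich}
Assume ETH and let $k\ge2$. For every class $\mathcal C$ of partial orders, $\mathrm{Learn}_k(\mathcal C)$ is solvable in polynomial time if and only if $\iota\le n^{O(1)}$ on $\mathcal C$.
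\end{cor}

\begin{rem}\label{rem:uniform}
The only advice used in the proof is a member of the sequence. Suppose that for each integer $t$ a member with $h=(1+o(1))t$ can be constructed in time $2^{o(t)}$. Then the proof yields uniform algorithms for all large $B$, so the usual randomized ETH and SETH suffice.
\end{rem}

\section{Proofs in Section \ref{sec:poly}}\label{proof:poly}

\subsection{Proof of Theorem \ref{thm:face}}

\begin{proof}
We assign roles to nodes, give them weighted choices of parents, turn the weights into a linear function of $c_G$, and determine the maximizers.

{\em (1) Roles.} List each $R_t$ in a linear extension. From $R_0$ take, in this order, $4k$ {\em fillers}, one {\em reader} for each relation, and $a=m_1+\Delta m_2$ {\em collectors} $z_1,\ldots,z_a$. For clause $i$, the reader of its $t$-th test is the $i$-th node of $R_t$, and its {\em selector} is the $i$-th node of $R_{\Delta+1}$. Call the readers $e_1,\ldots,e_a$, and call the nodes of $U$ {\em memory nodes}.

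A reader reads the set $J$ of chains on which its relation or test depends. Let $d_j$ be the number of readers of chain $j$, and put $Z=\sum_jd_j\ell_j\le n^2$ and $K=Z+1$. For $p=(p_j)_{j\in J}$ with $0\le p_j\le\ell_j$, write
\[
u(p)=\{u_{j,p_j}:j\in J,\ p_j>0\},\qquad |p|=\sum_{j\in J}p_j .
\]

{\em (2) Options.} An {\em option} is a node together with one of the parent sets listed below.
\begin{itemize}
\item The reader of a relation may take $u(p)$ for any allowed tuple $p$, with weight $K+|p|$.
\item The reader of a test, in a clause with selector $y$, may take $u(p)\cup\{y\}$ for any value $p$. It may take $u(p)$ if $p$ passes the test. In both cases the weight is $K+|p|$.
\item A selector may take $\{e\}$ for any reader $e$ of its clause, with weight $K$.
\item The collector $z_1$ may take $\{e_1\}$, and $z_i$ may take $\{z_{i-1},e_i\}$ for $i\ge2$, with weight $K$.
\item A memory node in chain $j$ may take $\{z_a\}$, with weight $d_j$.
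\end{itemize}
Other nodes have no options. Divide the fillers into four groups of $k$, one each for readers, selectors, collectors, and memory nodes. Enlarge each parent set above to exactly $k$ nodes, using the first fillers from the group of its child. We claim that
\begin{equation}\label{eq:unamb}
\mbox{if $(v,P)$ and $(v',P')$ are options and $v\in P'$, then $P'\not\subseteq P\cup\{v\}$.}
\end{equation}
Since $k\ge2$, the set $P'\setminus\{v\}$ is nonempty. We check each role of $v$.
\begin{itemize}
\item If $v$ is a memory node or a selector, then $v'$ is a reader. So $P'\setminus\{v\}$ consists of memory nodes, selectors, and fillers for readers, and $P$ contains none of these.
\item If $v$ is a reader, then $P'\setminus\{v\}$ consists of collectors and fillers for selectors or collectors, and $P$ contains none of these.
\item If $v=z_i$, then $P'$ contains $e_{i+1}$ or a filler for memory nodes, and $P$ contains neither.
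\end{itemize}
This proves \eqref{eq:unamb}. In particular, different options have different sets $P\cup\{v\}$.

{\em (3) The objective.} All weights are at most $K+Z$. Put $W=K+Z+k^2$ and define
\[
\varphi(S)=\begin{cases}
-W & \mbox{if $S$ is the parent set of an option,}\\
-\binom{|S|}{2} & \mbox{for all other $S$ with $|S|\le k$,}\\
\omega-W & \mbox{if $S=P\cup\{v\}$ for an option $(v,P)$ of weight $\omega$,}\\
-W-1 & \mbox{for all other $S$ with $|S|=k+1$.}
\end{cases}
\]
Let $r$ be the corresponding integer vector. By \eqref{eq:phi}, a node $v$ with parent set $P$ contributes $\varphi(P\cup\{v\})-\varphi(P)$. This is $0$ if $P$ is empty, and it is the weight if $(v,P)$ is an option.

In all other cases the contribution is negative. If $0<|P|<k$, it is at most $-|P|$. If $|P|=k$ and $P\cup\{v\}$ does not come from an option, it is at most $-1$. If $P\cup\{v\}$ comes from an option with a different child, then by \eqref{eq:unamb} $P$ is not the parent set of any option, and the contribution is at most $K+Z-W+\binom k2<0$.

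{\em (4) The upper bound.} Let $\mu$ be the total number of readers, selectors, and collectors, and put $\theta=K\mu+Z$. Suppose $G\in\mathcal G_{\prec,k}$ maximizes $\langle r,c_G\rangle$ and has value at least $\theta$. Deleting parents preserves compatibility, so every node of $G$ takes an option or has no parents. If one of the $\mu$ nodes takes no option, the value is at most $K(\mu-1)+2Z<\theta$. Hence all of them take options, and every reader is an ancestor of $z_a$.

Fix a topological order of $G$ extending $\prec$. The nodes of $U$ that precede $z_a$ form an ideal of $U$. Let $x$ be its coordinates. Every reader of chain $j$ has $p_j\le x_j$, and at most $\ell_j-x_j$ nodes of that chain have $z_a$ as a parent. Therefore
\[
\langle r,c_G\rangle\le K\mu+\sum_jd_jx_j+\sum_jd_j(\ell_j-x_j)=\theta .
\]
This proves validity, and equality forces $p=x_J$ for every reader. So $x$ satisfies all relations. In each clause, the reader that is a parent of the selector cannot also be its child. That reader therefore takes an option which passes its test, so $x$ satisfies all clauses.

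{\em (5) Attaining the bound.} Let $X$ be an ideal of $U$ whose coordinates $x$ solve the system. Order the nodes that have roles as follows:
\begin{itemize}
\item the fillers, then $X$, then the readers of relations;
\item for each clause in turn, one reader whose test holds, then the selector, then the other readers;
\item the collectors, and finally $U\setminus X$.
\end{itemize}
Within $X$ and $U\setminus X$ use linear extensions. This order agrees with $\prec$ on each of $U,R_0,\ldots,R_{\Delta+1}$, and these sets are pairwise parallel.

Let every reader use $p=x_J$. In each clause, let the selector take the first reader as a parent, and let the other readers take the selector. Let the collectors and the nodes of $U\setminus X$ take their options. All edges point forward in the order above. Nodes without roles create no cycle with $\prec$, because a $\prec$-path through them can be shortened by transitivity. We obtain a DAG in $\mathcal G_{\prec,k}$ of value $\theta$. This proves (a).

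For (b), let $G$ have value $\theta$, and let $(e,P)$ be the option of a relation reader for the tuple $p$. Every nonempty parent set of $G$ is an option, and no other option has the set $P\cup\{e\}$. Thus $c_G(P\cup\{e\})=\one[pa_G(e)=P]=\one[x_J=p]$, with $x$ as in step (4). By step (5), every solution $x$ occurs.
\end{proof}

\subsection{Proof of Lemma \ref{lem:marg}}

We use the rectangle covering bound \cite{Yan,FMPTW}. Let $\mathbf P$ be a polytope of positive dimension, and take finitely many points of $\mathbf P$ and affine functions nonnegative on $\mathbf P$. Then the pairs (point, function) with positive value form a union of at most $\xc(\mathbf P)$ product sets. The functions below extend those of \cite{FMPTW} to larger alphabets, and the argument adapts the entropy proofs for unique disjointness \cite{BM,BP}.

\begin{proof}
For $a=(a_1,\ldots,a_w)$ with $a_j\subseteq\Sigma_j$, the nonnegative quantity
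\[
\Big(1-\sum_j\one[x_j\in a_j]\Big)^2
\]
is an affine function of the vertex of $\mathbf M(\mathcal X)$ given by $x$. It vanishes when $x_j\in a_j$ for exactly one $j$. It is positive on the set $\Omega$ of pairs $(x,a)$ with $x\in\mathcal X$ and $x_j\notin a_j$ for all $j$. With $\sigma=\sum_j|\Sigma_j|$ and $\lambda=\log|\mathcal X|$, we have $\log|\Omega|=\lambda+\sigma-w$.

Let $\mathcal R$ be a product set that meets $\Omega$ and contains no pair of value zero. Let $(X,A)$ be uniform on $\mathcal R\cap\Omega$, and put $d=\log|\Omega|-\Ent(X,A)$, with entropy in bits. It suffices to prove
\begin{equation}\label{eq:def}
d\ge\lambda-w\log(2+2\lambda/w).
\end{equation}

Let $Y_j=(X_1,\ldots,X_{j-1},A_{j+1},\ldots,A_w)$, and let $S_j$ be the support of $X_j$ given $Y_j$. We claim that $A_j\cap S_j=\emptyset$. Take $(x,a)$ and $(x',a')$ in $\mathcal R\cap\Omega$ with the same value of $Y_j$. Then $(x',a)\in\mathcal R$. For $i<j$ we have $x'_i=x_i\notin a_i$, and for $i>j$ we have $x'_i\notin a'_i=a_i$. So $x'_j\in a_j$ would give a pair of value zero, which proves the claim.

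Put $z=\sum_j\mathbb E|S_j|$. The chain rule, applied in opposite directions, and concavity of the logarithm give
\begin{align*}
\Ent(X\mid A)&\le\sum_j\Ent(X_j\mid Y_j)\le\sum_j\mathbb E\log|S_j|\le w\log(z/w),\\
\Ent(A\mid X)&\le\sum_j\Ent(A_j\mid Y_j)\le\sigma-z .
\end{align*}
Since $\Ent(A)\le\sigma$ and $\Ent(X)\le\lambda$, it follows that
\[
d\ge\lambda-w\log(2z/w)\qquad\mbox{and}\qquad d\ge z-w .
\]
If $z\le\lambda+w$, the first inequality gives \eqref{eq:def}. Otherwise the second does.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lp}}

\begin{proof}
The upper bound is Proposition \ref{prop:upper}. The polytope $\mathbf P_{\prec,2}$ is the face of $\mathbf P_{\prec,k}$ on which all coordinates with $|T|\ge4$ vanish, so we may take $k=2$.

We may assume that the left side of \eqref{eq:lp} exceeds $1$. Put $s=w(w+1)+8$. By \eqref{eq:binom}, $\binom{w+s}{s}\le(30w)^w$. As $w\le h$, Lemma \ref{lem:split} applies and gives parallel sets $R_0,U$ with $|R_0|=s$ and
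\[
\iota(U)\ge\frac{\iota}{(n+1)(30w)^w}>1 .
\]
Apply Theorem \ref{thm:face} with no clauses and, for each $i\le j$, the relation on chains $i,j$ that allows every tuple. By part (b), $\mathbf M(\mathcal X(U))$ is a linear image of a face of $\mathbf P_{\prec,2}$. Lemma \ref{lem:marg} and $2+2h/w\le4h/w$ now give \eqref{eq:lp}.

For the second statement, let $h$ be large. If $\log(n+1)>h/4$, use $\xc(\mathbf P_{\prec,2})\ge\dim\mathbf P_{\prec,2}\ge\binom n2\ge n+1$. If both $\log(n+1)$ and $w\log(120h)$ are at most $h/4$, then \eqref{eq:lp} gives the bound $2^{h/2}$. It remains to treat $w>h/(4\log(120h))$.

By \cite{GJW}, there are graphs with $B$ vertices and degree bounded by an absolute constant whose stable set polytopes have extension complexity $2^{\Omega(B/\log B)}$. Inside a largest antichain choose disjoint sets $U$ and $R_0$, where $|U|=B$ is a small constant fraction of $w$ and $R_0$ is the rest. Then $\mathcal X(U)=\{0,1\}^B$. Apply Theorem \ref{thm:face} with a trivial relation for each vertex and the relation $x_i+x_j\le1$ for each edge. The stable set polytope is a projection of the resulting face. Hence $\log\xc(\mathbf P_{\prec,2})=\Omega(w/\log w)=\Omega(h/\log^2h)$.
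\end{proof}

\section{Proofs in Section \ref{sec:learn}}\label{proof:learn}

\subsection{Proof of Lemma \ref{lem:bic}}

\begin{proof}
Constants in this proof depend only on $k$. Write $\chi_T(x)=\prod_{v\in T}x_v$. In time $n^{O(k)}$ one can construct a list $\Gamma$ of vectors in $\{-1,1\}^N$ in which every set of at most $2k+2$ coordinates is uniformly distributed \cite{ABI}. The functions $\chi_T$ with $|T|\le k+1$ are then orthonormal on $\Gamma$.

Let $M$ be a sufficiently large fixed power of $2n\rho|\Gamma|$. For $2\le|T|\le k+1$, choose an integer $z_T$ within $1$ of
\[
\frac1{|\Gamma|}\sqrt{M\big(\ln M+r(T)/\rho\big)} .
\]
Let $D$ contain each entry $x$ of $\Gamma$ with multiplicity $M/|\Gamma|+\sum_Tz_T\chi_T(x)$. For our choice of $M$ these numbers are nonnegative integers, and they sum to $M$. Each single variable has empirical mean $0$, and $\chi_T$ has empirical mean $\tau_T=z_T|\Gamma|/M$. With $\eta=\sqrt{\ln M/M}$,
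\[
\tau_T=O(\eta),\qquad M\tau_T^2=\ln M+r(T)/\rho+O(|\Gamma|\eta).
\]

On a set $S$ of at most $k+1$ nodes, the empirical distribution has density $1+\sum_{T\subseteq S,\,|T|\ge2}\tau_T\chi_T$ relative to the uniform distribution. Expanding $(1+t)\ln(1+t)=t+t^2/2+O(|t|^3)$ gives
\[
\widehat\Ent(S)=|S|\ln2-\frac12\sum_{T\subseteq S,\ |T|\ge2}\tau_T^2+O(\eta^3).
\]
Also, \eqref{eq:imset} gives $\sum_v2^{|pa_G(v)|}=n+\sum_Tc_G(T)$, and this is at most $2^kn$. With $\kappa=-Mn\ln2-\frac n2\ln M$ we obtain
\begin{align*}
\BIC(G,D)&=\kappa+\frac12\sum_Tc_G(T)\big(M\tau_T^2-\ln M\big)+O(nM\eta^3)\\
&=\kappa+\frac{\langle r,c_G\rangle}{2\rho}+O\big(n(|\Gamma|+\ln M)\eta\big).
\end{align*}
The error is less than $1/(4\rho)$ for our choice of $M$. The last assertion follows because $\langle r,c_G\rangle$ is an integer.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hash}}

The counting step is modelled on the inductive proof of the Sauer--Shelah lemma \cite{Sauer}, in the form due to Pajor.

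\begin{proof}
We define recursively when a set {\em admits} a nonnegative integer vector $\beta$. For $g=0$, a set admits the empty vector if it is nonempty. For $g\ge1$, let $\mathcal X_p=\{x':(p,x')\in\mathcal X\}$, and let $\nu(\beta')$ be the number of $p\in\Sigma_1$ for which $\mathcal X_p$ admits $\beta'$. Then $\mathcal X$ admits $(\beta_1,\beta')$ if $\nu(\beta')\ge2^{\beta_1}$. The admitted vectors are closed under lowering entries.

Write $|\beta|=\sum_j\beta_j$. We claim that $|\mathcal X|\le\sum_{\beta\ \mathrm{admitted}}2^{|\beta|}$. This is clear for $g=0$. For the inductive step, the powers of $2$ not exceeding an integer $\nu\ge0$ sum to at least $\nu$, so
\[
|\mathcal X|=\sum_p|\mathcal X_p|\le\sum_{\beta'}\nu(\beta')2^{|\beta'|}\le\sum_{\beta'}\ \sum_{2^{\beta_1}\le\nu(\beta')}2^{\beta_1+|\beta'|}.
\]
If no vector with sum $B$ were admitted, all admitted vectors would have smaller sum, and the claim would give $|\mathcal X|<2^B\binom{B+g}{g}$. Hence some $\beta$ with sum $B$ is admitted.

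Split $y$ into blocks $y_j$ of lengths $\beta_j$. At least $2^{\beta_1}$ values $p$ have $\mathcal X_p$ admitting $(\beta_2,\ldots,\beta_g)$. With probability at least $1-(1-2^{-\beta_1})^{2^{\beta_1}}>1/2$, one of them satisfies $f_1(p)=y_1$. Choose the first such $p$. The remaining functions are independent of this choice, so induction on $\mathcal X_p$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We use the sparsification lemma \cite{IPZ}. For every $\Delta$ and $\alpha>0$ there is an integer $C\ge1$ such that a $\Delta$-CNF formula on $B$ variables can be rewritten, in time $2^{\alpha B}B^{O(1)}$, as a disjunction of at most $2^{\alpha B}$ formulas in $\Delta$-CNF on the same variables, each with at most $CB$ clauses. Repeating literals, we may assume that each clause has exactly $\Delta$ of them.

\begin{proof}
In each part we assume that the stated learning algorithm exists, and use a member of the rich sequence as advice for satisfiability. All data sets we construct have size $n^{O(1)}=2^{o(h)}$.

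{\em Part (2).} We may assume $\varepsilon<1$. By SETH, choose $\Delta_0$ such that $\Delta_0$-SAT does not have exponent $1-\varepsilon/4$. Let $C$ be the sparsification constant for $\Delta_0$ and $\alpha=\varepsilon/8$. Let $\gamma>0$ be small, and put
\[
b=\lceil1/\gamma\rceil,\qquad k_0=b\,\Delta_0\lceil C/\gamma\rceil .
\]
Consider formulas on $B=(1-\varepsilon/8+o(1))h$ variables. After sparsifying, bundle the clauses of each formula into $m\le\lceil\gamma B\rceil$ constraints of at most $\lceil C/\gamma\rceil$ clauses each. For $k\ge k_0$ we are in case (ii) of Proposition \ref{prop:red}, with $V=N$ and $w$ equal to the width.

Since $w\le h$, we have $g\le\gamma h+1$, and also $s\le2\gamma h+O(1)$. By \eqref{eq:binom},
\[
\log L\le O\big(\gamma\log(1/\gamma)\big)h+o(h),
\]
with an absolute implied constant. Fix $\gamma$, depending only on $\varepsilon$, so that $\log L\le\varepsilon h/9$ far enough along the sequence. Then $\iota\ge2^BL$, and the proposition applies. The logarithm of the total running time is at most
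\[
\Big(\frac\varepsilon8+\frac\varepsilon9+1-\varepsilon+o(1)\Big)h<\Big(1-\frac\varepsilon4\Big)B .
\]
This contradicts the choice of $\Delta_0$.

{\em Part (3).} Use the same $\Delta_0$, $C$, and $B$, but do not bundle clauses. Apply case (i) of Proposition \ref{prop:red} with $\Delta=\Delta_0$ and any $k\ge2$. Now $g=w$ and $s=O(h)$, so \eqref{eq:binom} gives
\[
\log L=O\big(w\log(2+h/w)+\log n\big)=o(h).
\]
The calculation in part (2) gives the same contradiction.

{\em Part (1).} Let $\delta\le1$ be as in ETH, and let $C$ be the sparsification constant for $\Delta=3$ and $\alpha=\delta/4$. Let $\gamma>0$ be small, and put $K=64C/\gamma$ and $c=\delta/(4K)$. Consider sparsified formulas on $B=(1+o(1))h/K$ variables. For large $B$ we have $s=5m+4k\le6CB$. There are two cases.

If the width is at least $31CB$, an antichain contains disjoint sets $U,R_0,\ldots,R_4$ with $|U|=B$ and $|R_t|=s$. Here $\mathcal X(U)=\{0,1\}^B$. So Theorem \ref{thm:face} and Lemma \ref{lem:bic} decide each formula with one maximization of BIC.

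Otherwise, divide a minimum chain partition into at most $32C/\gamma$ groups, each of at most $\gamma B$ chains. An ideal is determined by its intersections with the groups. Hence the union $V$ of some group satisfies
\[
\log\iota(V)\ge\frac{\gamma h}{32C}=(2-o(1))B .
\]
For each group, case (i) of Proposition \ref{prop:red} has $\log L\le O(\gamma\log(C/\gamma))B+o(B)$. Fix $\gamma$, depending only on $\delta$, so that this is at most $\delta B/4$. Run the reduction on every group. It never accepts an unsatisfiable formula, and the hypothesis $\iota(V)\ge2^BL$ holds for at least one group.

In either case, the logarithm of the total running time is at most
\[
\delta B/4+\delta B/4+ch+o(B)=(3\delta/4+o(1))B,
\]
which contradicts ETH.
\end{proof}

\section{Discussion}\label{sec:dis}

\subsection{Connection to the K2 algorithm}

Under a total order, the product structure of \cite{XY} allows the parent sets to be chosen one at a time, as in the K2 algorithm. Under a partial order one could repeat this for every linear extension. Proposition \ref{prop:upper} improves on that by merging all partial computations that have placed the same set of nodes. Theorem \ref{thm:main} shows that, in the worst case and for large $k$, this merging achieves essentially all possible savings. Prior knowledge about the order should therefore be judged by how few ideals it leaves, rather than by its width or its number of linear extensions.

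\begin{ex}
Two parallel chains of length $n/2$ have exponentially many linear extensions, but only $(n/2+1)^2$ ideals, so learning takes polynomial time. The same is true of consecutive tiers of size $\lfloor\log n\rfloor$. The orders of Example \ref{ex:sp} have smaller width than these tiers. Yet under SETH they require time $\iota^{1-o(1)}$, which is superpolynomial, even with two parents.
\end{ex}

\subsection{Open problems}

Part (2) of Theorem \ref{thm:main} lets the parent bound depend on $\varepsilon$. When the width is proportional to $h$, we have not determined the best exponent for a fixed $k$. The case $k=1$ needs a different parameter altogether, since the empty order is then easy.

For LPs, Theorem \ref{thm:lp} is sharp only when the width is small. We do not know whether $\xc(\mathbf P_{\prec,2})\ge\iota^{c}$ holds for all partial orders with an absolute constant $c>0$. This would give an unconditional analogue of Corollary \ref{cor:dich}.

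Finally, our data sets are chosen in the worst case and have very weak dependencies, and we allow every edge compatible with the order. It would be useful to find the right parameter when the data satisfy a statistical assumption, or when the partial order is combined with forbidden edges as in \cite{XY}.

\end{document}
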